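# Shadow Tomography with a Persistent Quantum Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In shadow tomography, a learner receives copies of an unknown quantum state and estimates the means of $m$ known observables to accuracy $\epsilon$. We study learners that receive one copy at a time and may keep $q$ qubits coherent for the whole experiment. For the Pauli observables on $n$ qubits, $O(n2^{n-q}/\epsilon^4)$ copies suffice, while the best lower bound we know of is $\Omega(2^{(n-q)/3})$. Chen, Gong and Ye closed this gap for learners that erase their memory after a few copies, and asked whether unrestricted learners can do better.

We prove that every learner needs $\Omega(2^{n-q}/\epsilon^2)$ copies, which determines the memory–sample tradeoff at constant accuracy up to a factor $n$. When $8\log_2(1/\epsilon)\le q\le n-2\log_2(1/\epsilon)$, we strengthen this to $\Omega(2^{n-q}/(n\epsilon^4))$. For arbitrary observables, we show that a learner with $q$ qubits and $T$ copies can be replaced by one with no quantum memory and $O(4^qT\log (2T)\log (2m))$ copies, at five times the error. Both results follow from a chain rule that involves only the memory states produced by one reference state.

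## 1 Introduction

Fix Hermitian matrices $O_1,\dots,O_m$ on $\mathcal S=\mathbb C^d$ and an unknown state $\rho$ on $\mathcal S$. A learner has an unlimited classical record and a quantum memory $\mathcal Q=\mathbb C^D$, where $D=2^q$. The memory starts in a fixed state.

In each of $T$ rounds the learner receives a fresh copy of $\rho$. Given the record $h$ so far, it applies an *instrument*, that is, a finite family of operators
$$K_{h,x}:\mathcal Q\otimes\mathcal S\to\mathcal Q,\qquad \sum_xK_{h,x}^\dagger K_{h,x}=I .$$
If the memory is in state $\mu$, outcome $x$ is appended to the record with probability $\operatorname{tr}[K_{h,x}(\mu\otimes\rho)K_{h,x}^\dagger]$. The memory is then left in the normalization of the operator in brackets. At the end the learner computes estimates $\hat o_1,\dots,\hat o_m$ from the record. It has *accuracy $\epsilon$* if, for every $\rho$,
$$\mathbb P_\rho\Big(\max_i|\hat o_i-\operatorname{tr}O_i\rho|\le\epsilon\Big)\ge 2/3 .$$

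This is the bounded-memory model of Chen, Cotler, Huang and Li [3]. General quantum operations are covered by recording the Kraus index. Coin tosses and a final measurement of the memory can be absorbed into the instruments. A learner with $q=0$ is *memoryless*. We consider two questions.

**Pauli observables.** Let $d=2^n$ and let the $O_i$ be the $4^n-1$ nonidentity Pauli matrices. How many copies are needed, as a function of $q$?

**Arbitrary observables.** For a given list $O_1,\dots,O_m$, how much can $q$ qubits save over the best memoryless learner for that list?

Throughout, $\log$ is the natural logarithm, and measurements (POVMs) have finitely many outcomes.

### 1.1 Testing against a reference state

A learner with accuracy $\epsilon$ can distinguish a reference state $\sigma$ from any $\rho$ with $\max_i|\operatorname{tr}O_i(\rho-\sigma)|>2\epsilon$. The value of a single-copy POVM $M=(M_y)$ for this test is measured by
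$$\mathsf H_M(\rho,\sigma)=\sum_y\Big(\sqrt{\operatorname{tr}M_y\rho}-\sqrt{\operatorname{tr}M_y\sigma}\Big)^2 .$$
This squared Hellinger distance is convex in $\rho$. If a POVM is drawn at random and its label is recorded, the distances average.

For memoryless learners, squared distances add over rounds up to a constant factor [7, 13]. In the Pauli problem one takes $\sigma=I/d$ and $\rho_P=(I+3\epsilon P)/d$. Every POVM contributes $O(\epsilon^2/d)$ on average over $P$, so $\Omega(d/\epsilon^2)$ copies are needed.

### 1.2 Persistent memory and the problem of adding up information

With a memory, one copy contributes a squared distance of $O(\epsilon^2D/d)$. However, contributions from different copies can interfere in the memory, so squared distances need not add. Earlier work deals with this in two ways.

**Adding trace distances.** One can bound the effect of each round in trace norm and apply the triangle inequality. This gave $\Omega(2^{(n-q)/3})$ in [3]. Summing root-mean-square distances can give at best the square root of the desired bound.

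**Erasing the memory.** Chen, Gong and Ye [4, Theorem 6] assume that the memory is measured and erased after every $c$ copies. They prove the lower bound
$$\Omega\Big(\min\Big\{\frac{2^n}{c\epsilon^2},\ \frac{e^{-6c\epsilon}\,2^{n-q}}{c^3\epsilon^4}\Big\}\Big),$$
and for $q\le n$ they give a learner with $c=2$ that uses
$$O\big(n\min\{2^n/\epsilon^2,\ 2^{n-q}/\epsilon^4\}\big)\tag{1}$$
copies. Their lower bound vanishes as $c$ grows. They pose the case of unconstrained $c$ as an open question [4, Section 2.2.2].

### 1.3 Main contributions

- We prove a chain rule for learners with quantum memory (Theorem 1). Each of its terms is evaluated at the memory state produced by the reference $\sigma$, so it can be averaged over alternatives.
- We show that Pauli shadow tomography needs $\Omega(2^{n-q}/\epsilon^2)$ copies for every $q\le n$, with no limit on coherence time (Theorem 2). Except for $O(\log(1/\epsilon))$ memory sizes at either end, we also obtain the $\epsilon^{-4}$ dependence in (1).
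- We show that for every list of observables, $q$ qubits save at most a factor $4^q$, up to logarithms and a constant in the accuracy (Theorem 3). The bound does not depend on $d$ and does not require $\epsilon$ to be small.

## 2 A chain rule along the reference trajectory

A *step* consists of an instrument $(K_x)$ and a memory state $\beta$. We compare a Hermitian observable $H$ on the memory before the step with a family $F=(F_x)$ of Hermitian observables on the memory after it.

**Definition 1.** Let $X_F$ be the Hermitian matrix on $\mathcal S$ determined by
$$\operatorname{tr}X_F\tau=\sum_x\operatorname{tr}[F_xK_x(\beta\otimes\tau)K_x^\dagger]\quad\text{for all }\tau .$$
For $\tau\succeq0$, the *defect* of $(F,H)$ is
$$\mathcal D_\tau(F,H)=\sum_x\operatorname{tr}[E_x(\beta\otimes\tau)E_x^\dagger],\qquad E_x=F_xK_x-K_x(H\otimes I).$$
The *gain* of the step is
$$\kappa(\rho,\sigma)=\sup\Big\{\operatorname{tr}X_F(\rho-\sigma)-\tfrac12\mathcal D_\sigma(F,H)\ :\ \max_x\|F_x\|_{\rm op}\le1,\ \|H\|_{\rm op}\le1\Big\}.$$

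The defect plays the role of the mean squared increment of a classical process.

**Theorem 1.** Let $\rho,\sigma$ be states and let $\xi\succeq0$ satisfy $\rho+\xi\succeq\sigma/2$. Suppose that an event $\mathcal E$ on the final record has $\mathbb P_\sigma(\mathcal E)\ge2/3$ and $\mathbb P_\rho(\mathcal E)\le1/3$. Let $\beta_h$ be the memory state given record $h$ when every copy is $\sigma$. Let $\kappa_h$ be the gain of the step $((K_{h,x})_x,\beta_h)$. Then
$$\sum_{t=0}^{T-1}\sum_{|h|=t}\mathbb P_\sigma(h)\,\kappa_h(\rho,\sigma)+\frac T4\operatorname{tr}\xi\ \ge\ \frac1{12}.$$

*Proof sketch.* Evolve the observable $1+\mathbf 1_{\mathcal E}$ backwards under $\rho$, and track the mean of its inverse under $\sigma$. In each round, changing the copy from $\rho$ to $\sigma$ lowers this potential by $\operatorname{tr}X_F(\rho-\sigma)$, where $F$ is the inverse observable. Operator convexity of the inverse raises it by at least the defect of that same $F$. The net decrease is therefore controlled by the gain. ∎

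### 2.1 Converting a step into a single-copy measurement

The observables in the definition of the gain may depend on $\rho$. Nevertheless, one POVM controls the gain for all $\rho$ at once.

**Lemma 1.** For every step, state $\sigma$ and integer $J\ge1$, there is a POVM $M$ on $\mathcal S$ such that
$$\kappa(\rho,\sigma)\le 2^{1-J}+74\,JD^2\,\mathsf H_M(\rho,\sigma)\quad\text{for all states }\rho .$$

The proof chooses a regularized optimal design over the pairs $(F,H)$ of a given defect. The observable $H$ has only $D^2$ real coordinates, and the design has effective dimension at most $2D^2$. The bias caused by regularization is estimated separately, by reading out the memory.

### 2.2 Comparison to amortized divergences

Amortized divergences [22] and amortized Fisher information [16] bound adaptive protocols by the largest increase that one channel use can cause, over all input states. The gain is a quantity of this kind. Its supremum, however, is over observables only, and the memory state is fixed by the reference trajectory. All alternatives can therefore be compared in one Hilbert space. In that space, interference between rounds is described by an operator of rank at most $D^2$.

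## 3 Copy complexity with bounded memory

### 3.1 Pauli observables

**Theorem 2.** There is an absolute constant $c_0>0$ such that the following holds for all $n\ge1$, $0\le q\le n$ and $0<\epsilon\le1/6$. Every learner with $q$ qubits of memory and accuracy $\epsilon$ for the Pauli observables uses
$$T\ \ge\ c_0\,\frac{2^{n-q}}{\epsilon^2}\,\max\Big\{1,\ \min\Big\{2^{q/4},\ 2^{n-q},\ \frac1{\epsilon^2\log(2^{n-q}/\epsilon^2)}\Big\}\Big\}$$
copies. In particular, $T=\Omega(2^{n-q}/(n\epsilon^4))$ whenever $8\log_2(1/\epsilon)\le q\le n-2\log_2(1/\epsilon)$.

We apply Theorem 1 to blocks of $L$ consecutive rounds, viewing each block as one step on $\mathcal S^{\otimes L}$. The next lemma bounds the gain of a whole block at the same order as that of one round.

**Lemma 2.** Let $\sigma=I/d$ and $\rho_P=(I+\theta P)/d$. Suppose $1\le L\le\min\{D^{1/4},\,d/D,\,1/(4\theta^2)\}$. Then any block of $L$ rounds, started from any memory state, satisfies
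$$\sum_{P\ne I}\kappa(\rho_P^{\otimes L},\sigma^{\otimes L})\le5\theta^2dD .$$

### 3.2 Arbitrary observables

**Definition 2.** A list of observables is *$(\alpha,N)$-testable* if every state $\sigma$ has a POVM $M$ such that $\mathsf H_M(\rho,\sigma)\ge1/N$ whenever $\max_i|\operatorname{tr}O_i(\rho-\sigma)|>\alpha$.

**Theorem 3.** Suppose that a learner with $q$ qubits of memory and $T\ge1$ copies has accuracy $\epsilon$ for $O_1,\dots,O_m$. Then the list is $(4\epsilon,N)$-testable with
$$N=888\cdot4^q\,T\,\lceil\log_2(48T)\rceil .$$
Moreover, for every $\delta\in(0,1)$, a memoryless learner with $\lceil16N\log(3m/\delta)\rceil$ copies estimates all $m$ means within $5\epsilon$ with probability at least $1-\delta$.

The first assertion follows from Theorem 1 and Lemma 1. The second uses the following conversion.

**Lemma 3.** If a list is $(\alpha,N)$-testable, then a memoryless learner with $\lceil16N\log(3m/\delta)\rceil$ copies estimates all its means within $5\alpha/4$ with probability at least $1-\delta$.

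### 3.3 Comparing the two bounds

Theorem 3 shows that an exponential saving in copies requires a memory of linear size, whatever the observables. Its exponential dependence on $q$ is necessary. Take the Pauli observables with $q=n$ and $\epsilon=1/30$. By (1), $O(n)$ copies suffice, while a memoryless learner with accuracy $1/6$ needs $\Omega(2^n)$. Thus $4^q$ cannot be replaced by $2^{aq}$ for any $a<1$.

Theorem 2 attains the exponent $a=1$ because the Pauli perturbations are $d^2-1$ orthogonal vectors. An operator of rank $D^2$ captures only about a $D^2/d^2$ fraction of their total squared length.

## 4 Related work

Shadow tomography was introduced by Aaronson [1]. With unrestricted joint measurements, the number of copies can be polylogarithmic in $m$ and independent of $d$ [14]. For Pauli observables, Bell measurements on pairs of copies already give an exponential saving [4, 12, 18].

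**Bounded memory.** The closest works are [3] and [4], discussed in Section 1.2. Memory tradeoffs for purity and inner product estimation are studied in [4, 11].

**Bounds for a given list of observables.** Chen, Gong and Ye [4] characterize the memoryless complexity of every set of Pauli observables up to a logarithm. Chen, Gong and Zhou [5] treat general observables and measurements on a few copies, provided that $\epsilon$ is below a threshold depending on the list and the dimension. Theorem 3 has no threshold and allows arbitrarily long coherence.

**Chain rules and measurement bounds.** Theorem 1 is a quantum counterpart of the classical inequalities in [7, 13]. Its convexity step is an exact form of Choi's inequality for inverses [6]. Coherent accumulation over channel uses is also central to quantum metrology [9, 16]. Our memory readout uses two-level measurements in an eigenbasis, as Gill and Massar do [10]. Our monogamy bound uses a norm inequality for sums of positive operators of the kind in [21].

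**Experimental design.** The proof of Lemma 1 uses the regularized Kiefer–Wolfowitz inequality and regularized inverse propensity weights of Camilleri, Katz-Samuels and Jamieson [2], which extend [17, 20]. Lemma 3 combines the saddle-point estimators of Juditsky and Nemirovski [15] with exponential weights, in the manner of exploration by optimization [8, 19].

## 5 Conclusion

At constant accuracy, keeping $q\le n$ qubits coherent indefinitely improves on the two-copy Pauli protocol by at most a factor $O(n)$. For arbitrary observables, the value of a memory is at most exponential in its size.

Three gaps remain. We do not determine the polynomial factors in $n$. Theorem 2 does not match the dependence on $\epsilon$ in (1) when $q$ is within $O(\log(1/\epsilon))$ of $0$ or $n$. Finally, we do not know whether the factor $4^q$ in Theorem 3 can be reduced to $2^q$.

## References

1. S. Aaronson. Shadow tomography of quantum states. STOC, 2018.
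2. R. Camilleri, J. Katz-Samuels and K. Jamieson. High-dimensional experimental design and kernel bandits. arXiv:2105.05806, 2021.
3. Sitan Chen, J. Cotler, H.-Y. Huang and J. Li. Exponential separations between learning with and without quantum memory. FOCS, 2021.
4. Sitan Chen, W. Gong and Q. Ye. Optimal tradeoffs for estimating Pauli observables. FOCS, 2024. arXiv:2404.19105.
5. Senrui Chen, W. Gong and S. Zhou. Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach. arXiv:2602.04952, 2026.
6. M.-D. Choi. A Schwarz inequality for positive linear maps on C\*-algebras. Illinois J. Math., 1974.
7. D. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. NeurIPS, 2024.
8. D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
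9. A. Fujiwara and H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. J. Phys. A, 2008.
10. R. Gill and S. Massar. State estimation for large ensembles. Phys. Rev. A, 2000.
11. W. Gong, J. Haferkamp, Q. Ye and Z. Zhang. On the sample complexity of purity and inner product estimation. Preprint, 2024.
12. H.-Y. Huang, R. Kueng and J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. Phys. Rev. Lett., 2021.
13. T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. APPROX–RANDOM, 2009.
14. F. G. Jeronimo, Q. Huang and L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.
15. A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. Ann. Statist., 2009.
16. V. Katariya and M. Wilde. Geometric distinguishability measures limit quantum channel estimation and discrimination. Quantum Inf. Process., 2021.
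17. J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
18. R. King, D. Gosset, R. Kothari and R. Babbush. Triply efficient shadow tomography. PRX Quantum, 2025.
19. T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. COLT, 2020.
20. C. Tao, S. Blanco and Y. Zhou. Best arm identification in linear bandits with linear dimension dependency. ICML, 2018.
21. M. Tomamichel, S. Fehr, J. Kaniewski and S. Wehner. A monogamy-of-entanglement game with applications to device-independent quantum cryptography. New J. Phys., 2013.
22. M. Wilde, M. Berta, C. Hirche and E. Kaur. Amortized channel divergence for asymptotic quantum channel discrimination. Lett. Math. Phys., 2020.

# Appendix

## Outline

Appendix A proves the chain rule, and Appendix B converts a step into a single-copy measurement. Appendix C proves the Pauli lower bound and depends only on Appendix A. Appendix D treats arbitrary observables.

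We use two standard results. Kadison's inequality states that $\Phi(Z)^2\preceq\Phi(Z^2)$ for every unital completely positive map $\Phi$ and Hermitian $Z$. Sion's minimax theorem allows the infimum and supremum of a continuous convex–concave function on convex sets to be exchanged when one of the sets is compact.

## A The chain rule, Proof of Theorem 1

For a final record $h$, put $G_h=(1+\mathbf 1_{\mathcal E}(h))I$. For shorter records, define $G_h$ by
$$\operatorname{tr}G_h\mu=\sum_x\operatorname{tr}[G_{hx}K_{h,x}(\mu\otimes\rho)K_{h,x}^\dagger]\quad\text{for all }\mu .$$
By induction, $I\preceq G_h\preceq2I$. At the empty record, $\operatorname{tr}G_\emptyset\beta_\emptyset=1+\mathbb P_\rho(\mathcal E)$. Define the potential
$$\Phi_t=\sum_{|h|=t}\mathbb P_\sigma(h)\operatorname{tr}\beta_hG_h^{-1},$$
omitting records of probability zero. Jensen's inequality gives $\Phi_0\ge1/(1+\mathbb P_\rho(\mathcal E))\ge3/4$. Also, $\Phi_T=1-\mathbb P_\sigma(\mathcal E)/2\le2/3$. Hence $\Phi_0-\Phi_T\ge1/12$.

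Fix $h$. Write $\beta=\beta_h$ and $K_x=K_{h,x}$, and take $H=G_h^{-1}$ and $F_x=G_{hx}^{-1}$. Expanding, and using $\sum_xK_x^\dagger K_x=I$, gives
$$\sum_xE_x^\dagger G_{hx}E_x=\sum_xK_x^\dagger F_xK_x-2H\otimes I+(H\otimes I)\Big(\sum_xK_x^\dagger G_{hx}K_x\Big)(H\otimes I).$$
Take the trace against $\beta\otimes\rho$. The last term becomes $\operatorname{tr}[G_hH\beta H]=\operatorname{tr}\beta H$. Since $G_{hx}\succeq I$, we obtain
$$\operatorname{tr}X_F\rho-\operatorname{tr}\beta H\ \ge\ \mathcal D_\rho(F,H).\tag{2}$$

The operators $E_x$ are unchanged if $\frac34I$ is subtracted from $H$ and from every $F_x$. The shifted observables have norm at most $1/4$, so $\sum_xE_x^\dagger E_x\preceq I/4$. Therefore
$$\mathcal D_\rho\ge\tfrac12\mathcal D_\sigma-\mathcal D_\xi\ge\tfrac12\mathcal D_\sigma-\tfrac14\operatorname{tr}\xi .$$
Together with (2), this gives
$$\operatorname{tr}\beta H-\operatorname{tr}X_F\sigma\ \le\ \operatorname{tr}X_F(\rho-\sigma)-\mathcal D_\rho(F,H)\ \le\ \kappa_h(\rho,\sigma)+\tfrac14\operatorname{tr}\xi .$$
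The $\mathbb P_\sigma$-average of the left side over records of length $t$ is $\Phi_t-\Phi_{t+1}$. Summing over $t$ proves the theorem. ∎

## B From a step to a measurement, Proof of Lemma 1

### B.1 Three tools

Let $p,p'$ be the outcome distributions of a POVM $M$ under $\rho,\sigma$. Let $g$ satisfy $|g|\le B$ and $\mathbb E_\sigma g^2\le V$. Since
$$p-p'=2\sqrt{p'}(\sqrt p-\sqrt{p'})+(\sqrt p-\sqrt{p'})^2,$$
the Cauchy–Schwarz inequality gives
$$\mathbb E_\rho g-\mathbb E_\sigma g\le2\sqrt{V\,\mathsf H_M(\rho,\sigma)}+B\,\mathsf H_M(\rho,\sigma).\tag{3}$$

The next lemma adapts [2, Lemma 3] by regularizing only some of the coordinates.

**Lemma 4 (design).** Let $\mathcal F\subset\mathbb R^r\times\mathbb R^k$ be a compact set of vectors $\phi=(u,e)$ whose first components span $\mathbb R^r$. Suppose $\|e\|^2\le c$ on $\mathcal F$, where $c>0$. There are finitely many $\phi_j\in\mathcal F$ and probabilities $\lambda_j$ such that every $\phi\in\mathcal F$ has a representation
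$$\phi=\sum_j\lambda_ja_j\phi_j+(0,e'),\qquad\sum_j\lambda_ja_j^2\le2r,\quad|a_j|\le2r,\quad\|e'\|^2\le2c .$$

*Proof.* Let $\Pi$ project onto the second component and put $\gamma=c/r$. Choose $\Sigma=\sum_j\lambda_j\phi_j\phi_j^\top$ in the compact set $\operatorname{conv}\{\phi\phi^\top:\phi\in\mathcal F\}$ to maximize the determinant of $A=\Sigma+\gamma\Pi$. The spanning assumption makes $A$ invertible. First-order optimality gives
$$\phi^\top A^{-1}\phi\le\operatorname{tr}A^{-1}\Sigma\quad\text{for all }\phi\in\mathcal F .$$

The trace equals $\sum_zz^\top\Sigma z$ over any $A$-orthonormal basis. Choose a basis whose first $k$ vectors span $\{0\}\times\mathbb R^k$. Writing $\Sigma_{ee}$ for the corresponding block, these vectors contribute
$$\operatorname{tr}[(\Sigma_{ee}+\gamma I)^{-1}\Sigma_{ee}]\le c/\gamma=r .$$
Each of the other $r$ vectors contributes at most $1$. Hence $\phi^\top A^{-1}\phi\le2r$ on $\mathcal F$.

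Put $a_j=\phi^\top A^{-1}\phi_j$, so that $|a_j|\le2r$. Then
$$\phi-\sum_j\lambda_ja_j\phi_j=\gamma\Pi A^{-1}\phi,\qquad\sum_j\lambda_ja_j^2+\gamma\|\Pi A^{-1}\phi\|^2=\phi^\top A^{-1}\phi\le2r .$$
The remainder therefore has squared norm at most $2r\gamma=2c$. ∎

**Lemma 5 (readout).** For every $\omega\succeq0$ on $\mathbb C^D$ there is a POVM $(M_y)$ with the following property. Every Hermitian $R$ can be written as $R=\sum_yg(y)M_y$, with
$$|g|\le2D\|R\|_{\rm op},\qquad\sum_yg(y)^2\operatorname{tr}M_y\omega=2D\operatorname{tr}\omega R^2 .$$

*Proof.* Work in an eigenbasis of $\omega$, with eigenvalues $\omega_j$. For $y=(j,k,\zeta)\in[D]^2\times\{\pm1,\pm i\}$, set
$$|u_y\rangle=|j\rangle+\zeta|k\rangle,\qquad M_y=\frac{|u_y\rangle\langle u_y|}{8D},\qquad g(y)=2D\operatorname{Re}(\zeta R_{jk}).$$
Since $\sum_\zeta\zeta=\sum_\zeta\zeta^2=0$, we have $\sum_yM_y=I$ and
$$\sum_\zeta g(y)M_y=\tfrac12\big(R_{jk}|j\rangle\langle k|+R_{kj}|k\rangle\langle j|\big).$$
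Pairing $\zeta$ with $-\zeta$ gives
$$\sum_\zeta g(y)^2\operatorname{tr}M_y\omega=D|R_{jk}|^2(\omega_j+\omega_k).$$
Sum both identities over $j$ and $k$. ∎

### B.2 The construction

We first show that the defect bounds the fluctuation of $X_F$. Let
$$Z=\sum_xK_x^\dagger E_x=\sum_xK_x^\dagger F_xK_x-H\otimes I .$$
This matrix is Hermitian. Also $Z^2\preceq\sum_xE_x^\dagger E_x$, because the stacked operators $K_x$ form an isometry. Taking the expectation in the state $\beta$ over $\mathcal Q$ is a unital completely positive map, and it sends $Z$ to $X_F-(\operatorname{tr}\beta H)I$. Kadison's inequality gives
$$\operatorname{tr}\big[\sigma\,(X_F-(\operatorname{tr}\beta H)I)^2\big]\le\mathcal D_\sigma(F,H).\tag{4}$$

Fix $c>0$. Let $\mathcal B_c$ be the compact set of pairs $(F,H)$ with all operator norms at most $1$ and $\mathcal D_\sigma(F,H)\le c$. Map each pair linearly to the real vector
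$$\phi=(H,e),\qquad e=\big(E_x(\beta\otimes\sigma)^{1/2}\big)_x ,$$
so that $\|e\|^2=\mathcal D_\sigma(F,H)$. The first components span all Hermitian matrices, because $\mathcal B_c$ contains a neighbourhood of zero.

Lemma 4 with $r=D^2$ yields pairs $(F^j,H^j)\in\mathcal B_c$ and probabilities $\lambda_j$. For any $(F,H)\in\mathcal B_c$, take the coefficients $a_j$ from that lemma and put $R=F-\sum_j\lambda_ja_jF^j$. Write $\omega_x=K_x(\beta\otimes\sigma)K_x^\dagger$. Since $H=\sum_j\lambda_ja_jH^j$,
$$\sum_x\operatorname{tr}\omega_xR_x^2=\mathcal D_\sigma(R,0)\le2c,\qquad\|R_x\|_{\rm op}\le1+\sum_j\lambda_j|a_j|\le1+\sqrt2D .$$

We use two POVMs on $\mathcal S$. Neither depends on $(F,H)$, although the statistics computed from them do.

1. Draw $j\sim\lambda$ and measure $X_{F^j}-(\operatorname{tr}\beta H^j)I$, obtaining an eigenvalue $y$. Put $g_1=a_jy$. Then $|g_1|\le4D^2$, and (4) gives $\mathbb E_\sigma g_1^2\le2D^2c$.
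2. Prepare $\beta$, apply the instrument and obtain $x$. Measure the memory with the POVM of Lemma 5 for $\omega_x$, and let $g_2$ be the statistic for $R_x$. Then $|g_2|\le5D^2$ and $\mathbb E_\sigma g_2^2\le4Dc$.

By linearity,
$$\operatorname{tr}X_F(\rho-\sigma)=(\mathbb E_\rho g_1-\mathbb E_\sigma g_1)+(\mathbb E_\rho g_2-\mathbb E_\sigma g_2).$$
Let $\mathsf H_1,\mathsf H_2$ be the squared Hellinger distances of the two POVMs. Apply (3) with $V=4D^2c$ and $B=5D^2$, and use $4D\sqrt{c\mathsf H}\le c/8+32D^2\mathsf H$. This gives
$$\operatorname{tr}X_F(\rho-\sigma)\le c/4+37D^2(\mathsf H_1+\mathsf H_2).\tag{5}$$

Let $M$ be the uniform mixture of the $2J$ POVMs obtained from $c\in\{4,2,\dots,2^{3-J}\}$. At each of these scales, $\mathsf H_1+\mathsf H_2\le2J\,\mathsf H_M(\rho,\sigma)$. Every pair in Definition 1 has defect at most $4$. For the smallest scale $c$ that is at least its defect,
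$$c/4\le\tfrac12\mathcal D_\sigma(F,H)+2^{1-J}.$$
Substituting in (5) proves Lemma 1. ∎

## C The Pauli tradeoff, Proofs of Lemma 2 and Theorem 2

### C.1 A monogamy bound

Operators on $\mathcal Q$ are extended by the identity on other factors.

**Lemma 6.** Let $\Gamma\succeq0$ act on $\mathcal Q\otimes\mathcal S_1\otimes\dots\otimes\mathcal S_t$, and let $\omega$ be its marginal on $\mathcal Q$. Let $B=\sum_s\Gamma_{\mathcal Q\mathcal S_s}$ be the sum of its two-party marginals, viewed on $\mathcal Q\otimes\mathcal S$. With inverses taken on the support,
$$\operatorname{tr}[(\omega^{-1/2}B)^2]\le\big(D+(t^2-1)\sqrt D\big)\operatorname{tr}\omega .$$

*Proof.* Restrict $\mathcal Q$ to the support of $\omega$. For $Y\succeq0$ on $\mathcal Q\otimes\mathcal S$, let $Y_s$ be its copy on $\mathcal Q\otimes\mathcal S_s$. The operator norm of $\sum_sY_s$ equals that of the block matrix $(Y_s^{1/2}Y_{s'}^{1/2})_{s,s'}$.

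An off-diagonal block acts on $\mathcal Q\otimes\mathcal S_s\otimes\mathcal S_{s'}$. On that space its squared Frobenius norm is $\operatorname{tr}Y_sY_{s'}=\|\operatorname{tr}_{\mathcal S}Y\|_{\rm F}^2$. Hence
$$\Big\|\sum_sY_s\Big\|_{\rm op}\le\|Y\|_{\rm op}+(t-1)\|\operatorname{tr}_{\mathcal S}Y\|_{\rm F}.\tag{6}$$

Take any $y\in\mathcal Q\otimes\mathcal S$, with Schmidt decomposition $y=\sum_{j\le k}c_j\,e_j\otimes f_j$ and $k\le D$. Put $\varphi=\sum_je_j\otimes f_j$ and $X=\sum_jc_j|e_j\rangle\langle e_j|$, so that $y=X\varphi$. Applying (6) to $|\varphi\rangle\langle\varphi|$ gives
$$\langle y|B|y\rangle=\operatorname{tr}\Big[X\Gamma X\sum_s|\varphi\rangle\langle\varphi|_s\Big]\le\big(D+(t-1)\sqrt D\big)\operatorname{tr}\omega X^2 .$$
Since $\operatorname{tr}\omega X^2=\langle y|\omega|y\rangle$, the matrix $Y=\omega^{-1/2}B\omega^{-1/2}$ has norm at most $D+(t-1)\sqrt D$. It also satisfies $\operatorname{tr}_{\mathcal S}Y=tI$. A second application of (6) gives
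$$\operatorname{tr}[(\omega^{-1/2}B)^2]=\operatorname{tr}\Big[\Gamma\sum_sY_s\Big]\le\big(D+(t-1)\sqrt D+t(t-1)\sqrt D\big)\operatorname{tr}\omega ,$$
which is the claimed bound. ∎

### C.2 Proof of Lemma 2

Let $\beta$ be the initial memory state. For a record $x$ of $t\le L$ rounds within the block, let $K_x$ be the composite operator of those rounds, and put $\omega_x=K_x(\beta\otimes\sigma^{\otimes t})K_x^\dagger$. Sums over $P$ exclude the identity unless stated otherwise.

Let $\mathcal H_t$ be the real space of Hermitian families $(F_x)_{|x|=t}$, with
$$\langle F,F'\rangle=\sum_x\operatorname{Re}\operatorname{tr}\omega_xF_xF'_x .$$
Let $\mathcal H_{\rm in}$ be the space of Hermitian operators on $\mathcal Q\otimes\mathcal S^{\otimes L}$, with
$$\langle X,X'\rangle=\operatorname{Re}\operatorname{tr}[(\beta\otimes\sigma^{\otimes L})XX'].$$
We identify elements whose difference has norm zero. None of these spaces depends on $P$.

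By Kadison's inequality, $F\mapsto\sum_xK_x^\dagger F_xK_x$ is a contraction from $\mathcal H_L$ to $\mathcal H_{\rm in}$. Let $\mathcal C$ be its adjoint.

**Step 1: interference has low rank.** Put
$$b_P=I_{\mathcal Q}\otimes\big((I+\theta P)^{\otimes L}-I\big),$$
and let $\mathcal A=\{H\otimes I\}\subset\mathcal H_{\rm in}$, a subspace of dimension at most $D^2$. The vectors $b_P$ are orthogonal to $\mathcal A$ and to one another. Their squared norms are $(1+\theta^2)^L-1\le2L\theta^2$.

For $a=H\otimes I$, Definition 1 gives
$$\operatorname{tr}X_F(\rho_P^{\otimes L}-\sigma^{\otimes L})=\langle F,\mathcal Cb_P\rangle,\qquad\mathcal D_{\sigma^{\otimes L}}(F,H)=\|F\|^2-2\langle F,\mathcal Ca\rangle+\|a\|^2 .$$
Dropping the operator norm constraints and maximizing over $F$, we get
$$2\kappa(\rho_P^{\otimes L},\sigma^{\otimes L})\le\sup_{a\in\mathcal A}\big(\|\mathcal C(a+b_P)\|^2-\|a\|^2\big).$$

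Let $\mathcal R=(I-\mathcal C^*\mathcal C)^{1/2}$, and let $\Pi$ project onto $\mathcal R\mathcal A$. Since $a\perp b_P$,
$$\begin{aligned}\|\mathcal C(a+b_P)\|^2-\|a\|^2&=\|b_P\|^2-\|\mathcal R(a+b_P)\|^2\\&\le\|b_P\|^2-\|(I-\Pi)\mathcal Rb_P\|^2\\&=\|\mathcal Cb_P\|^2+\|\Pi\mathcal Rb_P\|^2 .\end{aligned}$$
The contraction $\Pi\mathcal R$ has rank at most $D^2$. By orthogonality of the $b_P$,
$$2\sum_P\kappa(\rho_P^{\otimes L},\sigma^{\otimes L})\le\sum_P\|\mathcal Cb_P\|^2+2L\theta^2D^2.\tag{7}$$

**Step 2: reduction to first order in $\theta$.** Give the Hermitian matrices on $\mathcal S$ the inner product $\operatorname{tr}[XX']/d$. Round $t$ defines a contraction $\mathcal C_t:\mathcal H_{t-1}\otimes\operatorname{Herm}(\mathcal S)\to\mathcal H_t$, in the same way that the block defines $\mathcal C$. For each $P$, start from $z_0=v_0=0$ and set
$$z_t=\mathcal C_t\big(z_{t-1}\otimes I+\theta(I+z_{t-1})\otimes P\big),\qquad v_t=\mathcal C_t(v_{t-1}\otimes I+I\otimes P).$$
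The argument in the first recursion equals $(I+z_{t-1})\otimes(I+\theta P)-I$. Induction therefore gives, for every $F\in\mathcal H_t$,
$$\langle F,z_t\rangle=\sum_x\operatorname{tr}\big[F_xK_x\big(\beta\otimes(\rho_P^{\otimes t}-\sigma^{\otimes t})\big)K_x^\dagger\big].$$
In particular, $z_L=\mathcal Cb_P$. Likewise $\langle F,v_t\rangle=\sum_x\operatorname{tr}F_x\Delta_{x,P}$, where
$$\Delta_{x,P}=K_x\Big(\beta\otimes d^{-t}\sum_{s\le t}P_s\Big)K_x^\dagger$$
and $P_s$ acts as $P$ on copy $s$.

The remainder $u_t=z_t-\theta v_t$ satisfies $u_t=\mathcal C_t(u_{t-1}\otimes I+\theta z_{t-1}\otimes P)$. The two summands are orthogonal, so
$$\|u_t\|^2\le\|u_{t-1}\|^2+\theta^2\|z_{t-1}\|^2 .$$
Write $S_z=\max_{t\le L}\sum_P\|z_t\|^2$ and $S_v=\max_{t\le L}\sum_P\|v_t\|^2$. Then $S_z\le2\theta^2S_v+2L\theta^2S_z$. Since $L\theta^2\le1/4$,
$$\sum_P\|\mathcal Cb_P\|^2\le S_z\le4\theta^2S_v.\tag{8}$$

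**Step 3: the first-order term.** We have $-t\omega_x\preceq\Delta_{x,P}\preceq t\omega_x$, so $\Delta_{x,P}$ is supported on the support of $\omega_x$. In an eigenbasis of that support, with eigenvalues $\omega_{x,j}$,
$$\|v_t\|^2=\sum_x\sum_{j,k}\frac{2|(\Delta_{x,P})_{jk}|^2}{\omega_{x,j}+\omega_{x,k}}\le\sum_x\operatorname{tr}[(\omega_x^{-1/2}\Delta_{x,P})^2],$$
by the arithmetic–geometric mean inequality.

Realize each copy of $\sigma$ as half of a maximally entangled state with a register $\mathcal S'_s$. Let $\Gamma_x$ be the unnormalized state of $\mathcal Q\otimes\mathcal S'_1\otimes\dots\otimes\mathcal S'_t$ after record $x$. Its marginal on $\mathcal Q$ is $\omega_x$. Let $B_x$ be the sum of its two-party marginals, as in Lemma 6. Then
$$\Delta_{x,P}=\operatorname{tr}_{\mathcal S'}[B_x(I\otimes P^\top)].$$
Including $P=I$, the matrices $P^\top/\sqrt d$ form an orthonormal basis. Parseval's identity, Lemma 6 and $t\le D^{1/4}$ give
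$$\sum_P\|v_t\|^2\le d\sum_x\operatorname{tr}[(\omega_x^{-1/2}B_x)^2]\le2dD\sum_x\operatorname{tr}\omega_x=2dD .$$

By (8) and $L\le d/D$, the right side of (7) is at most $8\theta^2dD+2\theta^2dD$. This proves Lemma 2. ∎

### C.3 Proof of Theorem 2

Put $\theta=3\epsilon\le1/2$ and $\ell=\log(d/(D\theta^2))>1$. Choose
$$L=\max\Big\{1,\ \Big\lfloor\min\Big\{D^{1/4},\ \frac dD,\ \frac1{11\theta^2\ell}\Big\}\Big\rfloor\Big\}.$$
This satisfies the hypothesis of Lemma 2. Add idle rounds if necessary, and group the protocol into $\lceil T/L\rceil$ blocks.

Let $\mathcal E$ be the event that every estimate has magnitude at most $\epsilon$. It has probability at least $2/3$ under $\sigma=I/d$, and at most $1/3$ under each $\rho_P$.

Let $\xi_P$ be $\frac12\sigma^{\otimes L}$ times the spectral projection of $(I+\theta P)^{\otimes L}$ onto eigenvalues below $1/2$. Then $\rho_P^{\otimes L}+\xi_P\succeq\frac12\sigma^{\otimes L}$. If $L=1$, then $\xi_P=0$.

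If $L\ge2$, a uniformly chosen eigenvalue has the form $\prod_{t\le L}(1+\theta s_t)$, with independent uniform signs $s_t$. Its logarithm is at least $\theta\sum_ts_t-L\theta^2\ge\theta\sum_ts_t-1/4$. Hoeffding's inequality gives
$$2\operatorname{tr}\xi_P\le\exp\Big(-\frac{(\log2-1/4)^2}{2L\theta^2}\Big)\le\exp\Big(-\frac1{11L\theta^2}\Big)\le\frac{\theta^2D}d .$$

Apply Theorem 1 to the blocks and average over the $d^2-1\ge3d^2/4$ choices of $P$. The record probabilities and memory states in that theorem do not depend on $P$. Lemma 2 therefore gives
$$\frac1{12}\le\Big\lceil\frac TL\Big\rceil\Big(\frac{20}3+\frac18\Big)\frac{\theta^2D}d\le7\Big\lceil\frac TL\Big\rceil\frac{\theta^2D}d .$$

If $d/(\theta^2D)\ge168$, this implies $T\ge Ld/(168\theta^2D)$. Otherwise $L\le d/D<42$, so $Ld/(\theta^2D)$ is bounded by an absolute constant and $T\ge1$ suffices. In both cases $T=\Omega(Ld/(\theta^2D))$, which is the stated bound.

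If $8\log_2(1/\epsilon)\le q\le n-2\log_2(1/\epsilon)$, then both $2^{q/4}$ and $2^{n-q}$ are at least $\epsilon^{-2}$. Also $\log(2^{n-q}/\epsilon^2)\le n$. This gives the last assertion. ∎

## D Arbitrary observables, Proofs of Lemma 3 and Theorem 3

### D.1 Proof of Lemma 3

Write $f_i(\rho)=\operatorname{tr}O_i\rho$, $s=1/(N\alpha)$ and $\alpha'=9\alpha/8$. A *valid design* is a POVM with real functions $U_i^+,U_i^-$ on its outcomes such that, for all $i$ and all $\rho$,
$$\mathbb E_\rho e^{s(f_i(\rho)-U_i^+)}\le1,\qquad\mathbb E_\rho e^{s(U_i^--f_i(\rho))}\le1.\tag{9}$$
Mixtures of valid designs are valid. Put $W_i=(U_i^+-U_i^-)/2$.

**Step 1: a design for each reference state.** Fix $\sigma$ and its POVM $M$ from Definition 2. Fix $i$, and write $g=f_i(\rho)-f_i(\sigma)$.

Suppose $g>\alpha$. Apply Definition 2 to $\sigma+t(\rho-\sigma)$, use convexity, and let $t$ decrease to $\alpha/g$. This gives $\mathsf H_M(\rho,\sigma)\ge sg$. Hence $sg-\mathsf H_M(\rho,\sigma)\le s\alpha$ for every $\rho$.

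For a real function $U$ on the outcomes, define
$$\Psi(U,\rho)=\log\mathbb E_\sigma e^{s(U-f_i(\sigma))}+\log\mathbb E_\rho e^{s(f_i(\rho)-U)} .$$
This is continuous, convex in $U$ and concave in $\rho$. The infimum over $U$ of $\mathbb E_\sigma e^{sU}\,\mathbb E_\rho e^{-sU}$ is the squared Hellinger affinity, $(1-\mathsf H_M/2)^2\le e^{-\mathsf H_M}$. Thus $\inf_U\Psi(U,\rho)\le s\alpha$ for every $\rho$.

By Sion's theorem, some $U_i^+$ satisfies $\sup_\rho\Psi(U_i^+,\rho)<s\alpha'$. Shift $U_i^+$ by a constant so that the second term of $\Psi$ has supremum zero. Then the first inequality in (9) holds, and
$$\mathbb E_\sigma e^{s(U_i^+-f_i(\sigma))}<e^{s\alpha'} .$$
The same argument for $-O_i$ produces $-U_i^-$. By the Cauchy–Schwarz inequality, the resulting valid design satisfies
$$\max_i\mathbb E_\sigma e^{sW_i}<e^{s\alpha'}.\tag{10}$$

**Step 2: a design for each weighting.** For a fixed design, (10) is an open condition on $\sigma$. By compactness, finitely many valid designs cover all states. For any probability vector $w$, the quantity $\sum_iw_i\mathbb E_\rho e^{sW_i}$ is affine in $\rho$ and in the mixture of these designs. The minimax theorem gives a mixture with
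$$\sum_iw_i\,\mathbb E_\rho e^{sW_i}\le e^{s\alpha'}\quad\text{for all }\rho.\tag{11}$$

**Step 3: the learner.** Run $T'=\lceil16N\log(3m/\delta)\rceil$ rounds. In round $t$, use the mixture from (11) with
$$w_i\propto\exp\Big(s\sum_{u<t}W_{u,i}\Big),$$
where $W_{u,i}$ is the value observed in round $u$. With bars denoting averages over rounds, output $\hat o_i=(\bar U_i^++\bar U_i^-)/2$.

Taking conditional expectations successively in (9) and (11) gives
$$\mathbb E\,e^{sT'(f_i(\rho)-\bar U_i^+)}\le1,\qquad\mathbb E\,e^{sT'(\bar U_i^--f_i(\rho))}\le1,\qquad\mathbb E\sum_ie^{sT'\bar W_i}\le me^{sT'\alpha'} .$$
Put $\nu=\log(3m/\delta)/(sT')\le\alpha/16$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $i$ satisfies
$$\bar U_i^--\nu\le f_i(\rho)\le\bar U_i^++\nu,\qquad\bar W_i\le\alpha'+\nu .$$
On this event, $|\hat o_i-f_i(\rho)|\le\alpha'+2\nu\le5\alpha/4$. ∎

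### D.2 Proof of Theorem 3

Fix $\sigma$ and put $J=\lceil\log_2(48T)\rceil$. Define a POVM $M$ as follows. Draw $t$ uniformly from $\{0,\dots,T-1\}$, and draw a record $h$ of length $t$ from $\mathbb P_\sigma$. Then apply the POVM that Lemma 1 assigns to the step $((K_{h,x})_x,\beta_h)$, recording all labels.

Suppose $\max_i|\operatorname{tr}O_i(\rho-\sigma)|>4\epsilon$, and let $\rho'=(\rho+\sigma)/2$. Then $\rho'\succeq\sigma/2$, and some mean of $\rho'$ differs from that of $\sigma$ by more than $2\epsilon$. Let $\mathcal E$ be the event that all estimates are within $\epsilon$ of the means of $\sigma$. Theorem 1 applies to $\rho'$ with $\xi=0$, and Lemma 1 gives
$$\frac1{12}\le T2^{1-J}+74JD^2T\,\mathsf H_M(\rho',\sigma).$$
The first term is at most $1/24$. By convexity,
$$\mathsf H_M(\rho,\sigma)\ge2\,\mathsf H_M(\rho',\sigma)\ge\frac1{888\,JD^2T}=\frac1N .$$
Thus the list is $(4\epsilon,N)$-testable. Lemma 3 with $\alpha=4\epsilon$ completes the proof. ∎
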